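# Locked Signs for Reparameterized Sign Descent at Even Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

How often can a reparameterized weight change its sign? For a product of $L$ factors trained by sign gradient flow, the theory of steepest mirror flows sets no limit at any depth. We show that for sign descent with a positive learning rate, the answer depends on the parity of $L$. At odd depth, a sign change is always available. At even depth without weight decay, sign changes obey an exact conservation law, with a budget fixed at initialization. With decoupled weight decay and gradient noise, even depth freezes every sign almost surely, within a flow time polylogarithmic in the inverse learning rate. Finetuning on a convex loss then finds the global minimizer of a regularized objective at odd depth, but only its minimizer over the pretrained orthant at even depth. The dichotomy persists for Lion and has a matrix counterpart. Under arbitrarily weak Gaussian gradient noise, a query–key product trained by sign descent or Lion with weight decay collapses to rank one almost surely, for every smooth loss. The results with weight decay use a mild arithmetic condition on the hyperparameters.

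## 1 Introduction

Writing a weight as a product $x=w_1\odot\cdots\odot w_L$ changes the geometry of training. Jacobs et al. (2026) describe this geometry for steepest descent. They derive a balance equation for the factors and use it to rewrite training as a steepest mirror flow. Sign gradient flow (SignGF) stands out in their analysis. Decoupled weight decay closes the gap between the factors, yet the limiting mirror map is defined on all of $\mathbb R^n$ at every depth. The origin is no barrier, which suggests an advantage in finetuning.

The gap has a second role. The product changes sign only when an odd number of factors cross zero, and the gap is what lets one factor cross before the others. A flow resolves any positive gap, while an algorithm that moves every factor by $\pm\eta$ may not.

*How many times can sign descent change the sign of a reparameterized weight?* We find that the answer is finite at even depth and unlimited at odd depth, however small the learning rate. The metric exponent of the flow does not see this distinction.

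**Contributions.**

- **A discrete balance equation.** At even depth without weight decay, the number of past sign changes plus an integer-valued gap is conserved, for every sequence of gradients (Theorem 4.2).
- **Locking under weight decay.** At even depth, signs freeze under a noise assumption that places no condition on the loss or the surrounding architecture (Theorem 4.4).
- **What finetuning finds.** We identify the limit point for both parities (Theorem 4.6). At depth two, the obstruction disappears for all steepest descent methods strictly between sign descent and gradient descent (Proposition 4.7).
- **Momentum and attention.** We extend the dichotomy to Lion and prove almost sure rank collapse for full matrices $QK^\top$ (Theorem 4.8).

## 2 Related work

**Mirror flow and balance.** Conserved quantities turn reparameterized gradient flows into mirror flows (Li et al., 2022; Marcotte et al., 2023). Jacobs et al. (2026) extend this to steepest flows. Jacobs & Burkholz (2026) prove convergence of noise-smoothed SignGF for regression at every depth, using a conserved positive gap. These results concern continuous time.

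**Finite steps.** At depth two, a gradient descent step multiplies the imbalance by $1-\eta^2g^2$ (Even et al., 2023; Sanyal et al., 2026). The conservation laws that survive gradient steps are studied in arXiv:2612.47272. For gradient descent, the loss of balance over a fixed flow time vanishes with $\eta$. We show that for sign descent it need not.

**Signs of weights.** Gadhikar et al. (2025) use an imbalanced reparameterization to promote sign changes. Identically initialized factors are known to enforce nonnegativity (Chou et al., 2022), whereas our constraint emerges from generic initializations. Sakai & Ichikawa (2026) explain persistent signs by rare returns to zero. Here a sign stays fixed even if the weight is pushed against zero forever. The observation that an even number of layers can reverse together without changing the output is used in arXiv:2612.41547 to construct cycles of straight-through SGD.

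**Collapse to symmetric sets.** SGD is attracted to symmetric subspaces when noise or weight decay outweighs the negative curvature there (F. Chen et al., 2023; Ziyin, 2024). Our collapse theorem has no curvature condition and holds from every generic initialization.

**Borrowed tools.** The recursion behind Theorem 4.2 is that of Lindley (1952). Lemma A.1 is the rational case of a separation argument for Bernoulli convolutions (Garsia, 1962). The error-function drift of noisy sign descent appears in Compagnoni et al. (2025). Reading decoupled weight decay as a convex penalty follows L. Chen et al. (2024).

## 3 Background: reparameterization and sign descent

Let $L\ge2$ and $x=w_1\odot\cdots\odot w_L\in\mathbb R^n$. Let $g_t$ be the gradient estimate with respect to $x$ at step $t$, assumed to have nonzero entries. Steepest descent with exponent $q\in[1,2]$ and decoupled weight decay $\alpha\ge0$ is

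$$w_{i,t+1}=\rho_t w_{i,t}-\eta_t\,\psi_q\Big(g_t\odot\prod_{l\ne i}w_{l,t}\Big),\qquad \rho_t=1-\alpha\eta_t\in(0,1],\tag{1}$$

where $\psi_q(y)=\operatorname{sign}(y)|y|^{q-1}$. Unless stated otherwise, $q=1$ (SignGD) and $\eta_t=\eta$ is constant. We call $\tau=\eta t$ the flow time. If $\alpha>0$, all factors stay bounded by $M=\max(\|w_0\|_\infty,1/\alpha)$.

**The flow.** The balance equation of Jacobs et al. (2026, Lemma 4.5) reads

$$|w_i(\tau)|^q-|w_l(\tau)|^q=e^{-q\alpha\tau}\big(|w_i(0)|^q-|w_l(0)|^q\big).\tag{2}$$

For $q=1$ and vanishing gap, their mirror map is a multiple of $\sum_j|x_j|^{1+1/L}$, up to a linear term. So is the regularizer that weight decay induces.

**Definition 3.1.** An initialization is *generic* if no finite sequence of updates $\theta\mapsto\rho_t\theta\pm\eta_t$, including the empty one, sends an entry to exactly zero.

This excludes countably many values per entry. We assume it for all sign methods.

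**Assumption 3.2.** We use two noise models, with $\mathcal F_t$ denoting the history before $g_t$ is drawn.

- **(N)** Given $\mathcal F_t$, each entry of $g_t$ takes each sign with probability at least $\kappa>0$.
- **(G)** $g_t=\nabla f(x_t)+\sigma Z_t$, where $f\in C^1$, $\sigma>0$, and the $Z_t$ are independent standard Gaussians.

Model (N) allows any network built on the weights $x$, and tasks that change over time. If $\alpha>0$, boundedness shows that (G) implies (N), with $\kappa$ independent of $\eta$.

## 4 Theory: sign flips and depth parity

Fix one coordinate of $x$ and omit its index. Write

$$a_{i,t}=|w_{i,t}|,\qquad \lambda_t=\max_i a_{i,t}-\min_i a_{i,t},\qquad \varepsilon_t=-\operatorname{sign}(g_tx_t).$$

We call $\lambda_t$ the *gap*. Step $t$ is *inward* if $\varepsilon_t=-1$, and *outward* otherwise. It is a *flip* if $x_tx_{t+1}<0$.

**Balance equations.** All factors are driven by the same map.

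**Lemma 4.1.** SignGD satisfies the following, where (i) and (ii) allow any schedule $\eta_t$.

(i) $a_{i,t+1}=|\rho_ta_{i,t}+\eta_t\varepsilon_t|$, and hence $\lambda_{t+1}\le\rho_t\lambda_t$. Factor $i$ changes sign iff the step is inward and $\rho_ta_{i,t}<\eta_t$.

(ii) If some but not all factors change sign, then $\max_ia_{i,t+1}\le\rho_t\lambda_t$. For even $L$, this applies to every flip.

(iii) Starting from magnitudes at most $A$, all magnitudes are below $\eta$ after $\lfloor A/\eta\rfloor$ consecutive inward steps. Each further inward step reverses all $L$ factors.

*Proof.* We have $\operatorname{sign}(g\prod_{l\ne i}w_l)=\operatorname{sign}(gx)\operatorname{sign}(w_i)$. Thus
$$w_{i,t+1}=\operatorname{sign}(w_{i,t})(\rho_ta_{i,t}+\eta_t\varepsilon_t),$$
which gives (i). In case (ii), the numbers $\rho_ta_{i,t}-\eta_t$ span an interval of length $\rho_t\lambda_t$ that contains zero. For (iii), an inward step either lowers a magnitude by at least $\eta$, or reverses the factor and leaves its magnitude below $\eta$. The second alternative applies whenever the magnitude is already below $\eta$. $\square$

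By (iii), a persistent gradient always produces a flip at odd depth. At even depth, each flip uses up part of the gap.

**Theorem 4.2 (Flip budget).** Let $\alpha=0$ and let $L$ be even. Sort the integers $\lfloor a_{i,t}/\eta\rfloor$ as $k_{1,t}\le\dots\le k_{L,t}$, and set
$$B_t=\sum_{i=1}^{L/2}(k_{2i,t}-k_{2i-1,t})\ge0 .$$
Let $F_t$ count the flips before step $t$. For every sequence of gradients,
$$B_t+F_t=B_0.\tag{3}$$
The budget is exhausted at the latest when $\varepsilon_0+\dots+\varepsilon_{t-1}$ reaches $-k_{L,0}$. From then on, $\operatorname{sign}(x_t)=(-1)^{B_0}\operatorname{sign}(x_0)$.

*Proof.* By genericity, no $a_{i,t}/\eta$ is an integer. Lemma 4.1 then gives $k_{i,t+1}=\max(k_{i,t}+\varepsilon_t,0)$, which preserves the order. An outward step changes neither $B$ nor $F$.

An inward step with exactly $z$ zeros among the $k_i$ reverses $z$ factors and lowers $k_{z+1},\dots,k_L$ by one. If $z$ is even, there is no flip and $B$ is unchanged. If $z$ is odd, there is a flip, and the only term of $B$ that changes is $k_{z+1}-k_z$, which drops by one. This proves (3).

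Finally, $k_{L,t}=k_{L,0}+\sum_{s<t}\varepsilon_s$ until it reaches zero, and at that time $B_t=0$. $\square$

The terminal sign depends only on the initialization and on $\eta$. A feature that the task does not use spends its whole budget.

**Corollary 4.3.** In the setting of Theorem 4.2, suppose that $\mathbb P(\varepsilon_t=-1\mid\mathcal F_t)\ge\frac12$ for all $t<T$. Then $\mathbb P(B_T>0)\le \max_ia_{i,0}/(\eta\sqrt T)$.

*Proof.* Couple $\sum_{s<t}\varepsilon_s$ below a simple random walk $S_t$, and put $k=k_{L,0}$. By the reflection principle, $\mathbb P(\min_{t\le T}S_t>-k)=\mathbb P(-k<S_T\le k)\le k/\sqrt T$. $\square$

**The effect of weight decay.** With weight decay, locking affects every coordinate, whether or not the task uses it.

**Theorem 4.4 (Parity).** Assume (N) and $\alpha>0$. In (a) and (b), let $\alpha\eta$ be rational with denominator $D$ in lowest terms.

(a) If $L$ is odd, every coordinate flips infinitely often, almost surely.

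(b) If $L$ is even, every coordinate flips finitely often, almost surely. More precisely,
$$\mathbb P(\text{flip at some step }t\ge T)\le\frac{2\log D}{\kappa\alpha\eta}\exp\Big(-\frac{\kappa}{\log D}\Big(\alpha\eta T-\log^+\frac{\lambda_0}{\eta}\Big)\Big).\tag{4}$$

(c) Fix any schedule with $c_0(t+1)^{-\gamma}\le\eta_t\le\bar\eta$, where $c_0>0$ and $0\le\gamma<1$. For Lebesgue-almost every $\alpha\in(0,1/\bar\eta)$ and every even $L$, there are almost surely finitely many flips.

*Proof.* At even depth, a flip requires $w_{1,t}$ to land in an exponentially small interval. At most one sequence of recent update signs achieves this. See Appendix A.

For $\alpha\eta=1/D$ and $\lambda_0\le1/\alpha$, the bound (4) is at most $4\log D/(\kappa D)$ once the flow time reaches $2\log^2D/(\kappa\alpha)$. A smaller learning rate therefore postpones locking only slightly. By (c), polynomial decay of the learning rate with exponent below one does not prevent it.

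**Remark 4.5.** One logarithm is necessary. Let $L=2$ and suppose that no factor has crossed zero before step $T$. The gap then equals $\rho^t\lambda_0$ until the first crossing. If $\rho^{T+M/\eta+1}\lambda_0>\eta$, a run of inward steps makes the smaller factor cross alone. Such a coordinate can be flipped by a persistent gradient up to flow time $(1-o(1))\alpha^{-1}\log(\lambda_0/\eta)$.

**Finetuning.** Put $\phi(u)=\operatorname{sign}(u)|u|^L$ and $H(y)=\operatorname{erf}(y/(\sqrt2\sigma))$. On the box $\mathcal B=[-\alpha^{-L},\alpha^{-L}]^n$, define
$$\Phi(x)=f(x)+\sum_{j=1}^n\int_0^{x_j}H^{-1}\big(\alpha\phi^{-1}(y)\big)\,dy.$$
The penalty is continuous and strictly convex, and it tends to zero uniformly as $\sigma\to0$. Near the origin it is asymptotic to $\sqrt{\pi/2}\,\sigma\alpha\frac{L}{L+1}\sum_j|x_j|^{1+1/L}$, which is a multiple of the regularizer of Jacobs et al. (2026, Theorem 4.16).

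**Theorem 4.6.** Fix $\alpha>0$, let $\alpha\eta=1/D$ with $D\to\infty$, and let $\|w_0\|_\infty\le1/\alpha$. Pretrain for $T$ steps under (N) with a fixed $\kappa$, where $\eta T/\log^2(1/\eta)\to\infty$. Then finetune under (G) with a convex $f\in C^2$. Let
$$x^\dagger=\begin{cases}\arg\min\{\Phi(x):x\in\mathcal B\},&L\text{ odd},\\ \arg\min\{\Phi(x):x\in\mathcal B,\ x\odot x_T\ge0\},&L\text{ even}.\end{cases}$$
Then
$$\lim_{\tau\to\infty}\ \limsup_{\eta\to0}\ \mathbb E\,\big\|x_{T+\lfloor\tau/\eta\rfloor}-x^\dagger\big\|=0 .$$

*Proof.* Both parities follow the same drift, but at even depth it is reflected at the coordinate hyperplanes. In both cases $\Phi$ is a Lyapunov function. See Appendix B.

**Other steepest descent methods.** For $q>1$, oscillation around the origin reopens the gap.

**Proposition 4.7.** Let $L=2$, $1<q<2$ and $\alpha\ge0$ in (1). Suppose that $x_0>0$, $\lambda_0>0$, $|w_{i,0}|\le A$, and $g_t\in[g_-,g_+]\subset(0,\infty)$ as long as $x_t>0$. For $\eta\le\eta_0$, we have $x_t\le0$ for some
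$$t\le C\big(1/\eta+\log^+(1/\lambda_0)\big),$$
where $C$ and $\eta_0$ depend only on $q,\alpha,A,g_\pm$.

*Proof.* Near the origin, each step without a flip multiplies the gap by at least a fixed constant larger than one. See Appendix C.

Even a gap of size $e^{-1/\eta}$ thus costs only a bounded flow time.

**Momentum and attention.** For parameters $\theta$ with stochastic gradient $\nabla_t$, Lion (X. Chen et al., 2023) is
$$\theta_{t+1}=\rho\theta_t-\eta\operatorname{sign}(v_t),\qquad v_t=\beta_1m_t+(1-\beta_1)\nabla_t,\qquad m_{t+1}=\beta_2m_t+(1-\beta_2)\nabla_t,$$
where $\beta_1,\beta_2\in[0,1)$. The case $\beta_1=0$ is SignGD. Besides the diagonal model, we consider $X=QK^\top$ with $Q,K\in\mathbb R^{d\times r}$ and $d\ge2$. There $g_t$ is a $d\times d$ matrix and $\nabla_t=(g_tK_t,\,g_t^\top Q_t)$.

**Theorem 4.8 (Synchronization).** Run Lion under (G), with a rational $\alpha\eta\in(0,1/3)$. The following hold almost surely.

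(a) In the diagonal model, every coordinate flips finitely often if $L$ is even, and infinitely often if $L$ is odd.

(b) In the matrix model, the distance from $Q_tK_t^\top$ to the matrices of rank at most one is $O(\rho^t)$, with a random constant.

*Proof.* Two nearly identical groups of parameters receive identical updates with high probability. Weight decay then brings them closer, so with positive probability they never separate. Noise eventually leads to such a state. See Appendix D.

## 5 Worked examples

The following examples are exact consequences of Section 4. We report no numerical experiments.

**Loss of balance.** Take $f(x)=x^2/2$, exact gradients, $\alpha=0$ and $L=2$. Start from $w_0=(\eta/2,\lambda+\eta/2)$ with $\lambda/\eta\in\mathbb N$. Every step is inward, and the first $\lambda/\eta$ steps are flips. The gap at flow time $\tau$ is $(\lambda-\tau)_+$, independently of $\eta$. The limit $w_1\equiv0$, $w_2=(\lambda-\tau)_+$ violates (2). For $q=1$, the balance equation can therefore fail on trajectories that rest at a zero factor.

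**Finetuning scenario.** Let $\alpha=0$, and draw the factors independently from a symmetric continuous law. Pretrain on $\frac12\|x-x^{\rm pre}\|^2$ under (G). Suppose that a downstream target needs $s$ features on which $x^{\rm pre}$ vanishes. At even depth, Corollary 4.3 applies to these features, and their terminal signs are independent fair coins. As pretraining gets longer, the probability that finetuning at the same learning rate ever attains the $s$ required signs tends to $2^{-s}$. At odd depth, finetuning with exact gradients of the squared distance attains each of them, by Lemma 4.1(iii).

**Attention.** Take $f(X)=\frac12\|X-I_d\|_F^2$, $r=d$ and $\alpha\le1$. The global minimizer $Q=K=I_d$ lies in the box allowed by weight decay. Nevertheless, Theorem 4.8 gives $\liminf_tf(X_t)\ge(d-1)/2$ almost surely, for every $\sigma>0$.

## 6 Discussion

The steepest mirror flow predicts the correct drift and regularizer near the origin, while the parity of the depth decides the domain on which they act after long training. This suggests choosing an odd depth when a model trained with a sign optimizer will later be finetuned.

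Our analysis has several limits. A logarithmic factor separates Theorem 4.4 from Remark 4.5. Theorem 4.8 gives no useful bound on the time at which synchronization begins, and for matrices this time may be extremely long. All factors share one learning rate and one minibatch. Finally, the proofs use that the update is locally constant in the gradient. They do not apply to AdamW, so sign descent may be a poor proxy for it over long horizons.

## A Separation and sign locking

We call a sequence of update signs for one entry a *word*.

**Lemma A.1.** Let $\rho\in(0,1)$ be rational with denominator $D$ in lowest terms. For every nonzero $c\in\{0,\pm1\}^j$, we have $|\sum_{i<j}c_i\rho^i|>D^{-j}$. Consequently, for any starting value and any $y\in\mathbb R$, at most one word of length $j$ takes the recursion $\theta\mapsto\rho\theta\pm\eta$ to within $\eta D^{-j}$ of $y$.

*Proof.* Write $\rho=P/D$, and let $l$ be the largest index with $c_l\ne0$. The integer $D^l\sum_ic_i\rho^i$ is congruent to $\pm P^l$ modulo $D$, so it is nonzero. This gives the bound, since $l<j$. The endpoints of two distinct words differ by $2\eta$ times such a sum. $\square$

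**Proof of Theorem 4.4.**

(a) Split time into blocks of $b=\lfloor M/\eta\rfloor+1$ steps. Given the past, a block is entirely inward with probability at least $\kappa^b$. It then contains a flip by Lemma 4.1(iii). The conditional Borel–Cantelli lemma gives the claim.

(b) Put $h=\alpha\eta$ and $\ell=\log^+(\lambda_0/\eta)$. By Lemma 4.1, a flip at step $t-1$ implies
$$|w_{1,t}|\le\rho^t\lambda_0\le\eta D^{-j},\qquad j=\Big\lfloor\frac{ht-\ell}{\log D}\Big\rfloor.$$
We have $j\le t$, because $h\le1-1/D\le\log D$. If $j\ge1$, condition on $\mathcal F_{t-j}$. By Lemma A.1, at most one word leads to this event. By (N), each of its letters occurs with conditional probability at most $1-\kappa$. Since $\kappa\le1/2$,
$$\mathbb P(\text{flip at step }t-1)\le e^{-\kappa j}\le2\exp\Big(-\frac{\kappa(ht-\ell)}{\log D}\Big).$$
This bound is trivially true when $j\le0$. Summing over $t\ge T+1$ and comparing with the integral from $T$ gives (4). Letting $T\to\infty$ shows that there are almost surely finitely many flips.

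(c) We may assume $c_0\le1$. For large $t$, let $j=\lceil\log^2t\rceil$. The endpoints of two distinct words on the steps $t-j,\dots,t-1$ differ by $2P_c(\alpha)$, where
$$P_c(\alpha)=\sum_{s=t-j}^{t-1}c_s\eta_s\prod_{l=s+1}^{t-1}(1-\alpha\eta_l),\qquad c\in\{0,\pm1\}^j\setminus\{0\}.$$
This polynomial has degree less than $j$. If $s_0$ is the first index with $c_{s_0}\neq0$, its leading coefficient is $\pm\prod_{l=s_0}^{t-1}\eta_l$, of modulus at least $(c_0t^{-\gamma})^j$.

Discard all $\alpha$ within $3^{-j}t^{-3}$ of a complex root of some $P_c$. The discarded set has measure at most $2jt^{-3}$, which is summable in $t$. Hence, for almost every $\alpha$ and all large $t$,
$$\min_c|P_c(\alpha)|\ge(c_0t^{-\gamma}3^{-j}t^{-3})^j\ge e^{-C\log^4t}.$$
A flip at step $t-1$ requires $|w_{1,t}|\le\lambda_0\prod_{s<t}\rho_s\le\lambda_0e^{-\alpha c_0t^{1-\gamma}}$. For large $t$, at most one word achieves this. The flip then has probability at most $e^{-\kappa\log^2t}$, and Borel–Cantelli applies. $\square$

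## B The finetuning limit

**Proof of Theorem 4.6.** Let $u_t=\operatorname{sign}(x_t)\odot|w_{1,t}|$, which lies in $U=[-1/\alpha,1/\alpha]^n$. Define
$$b(u)=-\alpha u-H(\nabla f(\phi(u))),\qquad \Delta_t=-\eta\big(\alpha u_t+\operatorname{sign}(g_t)\big).$$
The field $b$ is Lipschitz on $U$, and the entries of $\Delta_t$ are at most $2\eta$ in modulus.

*Step 1: the drift.* For $t\ge T$, all gaps are at most $\bar\lambda=e^{-\alpha\eta T}/\alpha=o(\eta)$. Hence $x_t=\phi(u_t)+O(\bar\lambda)$ and $\mathbb E[\Delta_t\mid\mathcal F_t]=\eta b(u_t)+O(\eta\bar\lambda)$. Fix $\tau$. By Doob's inequality,
$$Y_t:=u_T+\sum_{l=T}^{t-1}\Delta_l=u_T+\eta\sum_{l=T}^{t-1}b(u_l)+o(1)\tag{5}$$
in probability, uniformly over $T\le t\le T+\tau/\eta$.

*Step 2: the behavior at zero.* In each coordinate,
$$u_t+\Delta_t=\operatorname{sign}(x_t)(\rho a_{1,t}+\eta\varepsilon_t),\qquad\text{so}\qquad|u_{t+1}|=|u_t+\Delta_t|.$$

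Let $L$ be odd. If no factor or every factor changes sign, then $u_{t+1}=u_t+\Delta_t$. Otherwise both sides have modulus at most $\bar\lambda$, by Lemma 4.1(ii). Thus $u_t=Y_t+O(\tau\bar\lambda/\eta)=Y_t+o(1)$. In this case, let $\Pi$ be the identity map on paths.

Let $L$ be even. Both training phases satisfy (N) with a constant independent of $\eta$. By (4), with probability tending to one, no coordinate flips after $T$. On that event, a coordinate with $s=\operatorname{sign}(x_T)$ obeys $su_{t+1}=|su_t+s\Delta_t|$.

Compare this with $p_{t+1}=(p_t+s\Delta_t)_+$, started at $p_T=su_T$. We claim that $0\le su_t-p_t\le2\eta$. If $su_t+s\Delta_t\ge0$, the claim propagates because the positive part is monotone and 1-Lipschitz. Otherwise $p_{t+1}=0$ and $0\le su_{t+1}\le2\eta$. Solving the recursion for $p$ gives $u=\Pi(Y)+O(\eta)$, where, coordinatewise,
$$\Pi(Y)_t=Y_t+s\max_{T\le l\le t}(-sY_l)_+ .$$
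This is the Skorokhod reflection map.

In both cases, $\Pi$ is 2-Lipschitz for the supremum norm on every initial time interval. By (5) and Grönwall's inequality, $u_{T+\lfloor\tau/\eta\rfloor}-\bar u(\tau)\to0$ in probability, where $\bar u$ is the unique solution of
$$\bar u=\Pi\Big(u_T+\int_0^{\cdot}b(\bar u)\Big).$$

*Step 3: convergence of $\bar u$.* Since $\max_j\max_{\mathcal B}|H(\partial_jf)|<1$, the field $b$ points strictly inward near the boundary of $U$. So $\bar u$ defines a continuous semiflow on $U$, or on its intersection with the orthant. For positive times it lies in the interior of $U$, and so do its limit points.

As $H$ is odd and increasing, the derivative
$$\partial_j\Phi(\phi(u))=\partial_jf(\phi(u))+H^{-1}(\alpha u_j)$$
has the sign of $-b_j(u)$. Almost everywhere, $\dot{\bar u}_j=b_j(\bar u)$ on $\{\bar u_j\ne0\}$ and $\dot{\bar u}_j=0$ on $\{\bar u_j=0\}$. Therefore
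$$\frac{d}{d\tau}\Phi(\phi(\bar u))=\sum_{j:\bar u_j\ne0}\phi'(\bar u_j)\,\partial_j\Phi(\phi(\bar u))\,b_j(\bar u)\le0,$$
and a trajectory along which $\Phi\circ\phi$ is constant is itself constant. By LaSalle's principle, every limit point is a rest point.

At odd depth, a rest point satisfies $\nabla\Phi=0$. At even depth, it satisfies $\partial_j\Phi=0$ where $u_j\ne0$, and $s_j\partial_j\Phi\ge0$ where $u_j=0$. These are the optimality conditions for the strictly convex function $\Phi$ on the stated domain. Hence $\phi(\bar u(\tau))\to x^\dagger$.

By Dini's theorem, $\Phi(\phi(\bar u(\tau)))$ converges uniformly in the starting point. The same then holds for $\phi(\bar u(\tau))$, because the minimizer is unique and the domain is compact. There are finitely many orthants and all variables are bounded, so the theorem follows. $\square$

## C Reopening the gap

**Proof of Proposition 4.7.** Put $\beta=q-1$, $c=\eta g_t^\beta$, $c_\pm=\eta g_\pm^\beta$ and $r_0=c_+^{1/(1-\beta)}$. While $x_t>0$, the two factors have the same sign. If their magnitudes are $a>b$, the next factors are
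$$\pm(\rho a-cb^\beta,\ \rho b-ca^\beta).$$
As long as the product stays positive, these two numbers have the same sign. The new gap is then
$$\rho(a-b)+c(a^\beta-b^\beta)\ge(\rho+\beta ca^{\beta-1})(a-b).\tag{6}$$

Suppose that $a>2r_0$. For small $\eta$ we have $ca^{\beta-1}\le2^{\beta-1}<\rho$. The first number, and hence both, are positive. The sum $S=a+b$ decreases by at least $c_-S^\beta$, so by concavity $S^{1-\beta}$ decreases by at least $(1-\beta)c_-$. This phase lasts at most $C/\eta$ steps. By (6), the gap at its end is at least $\rho^{C/\eta}\lambda_0\ge\lambda_0/C'$.

The region $a\le2r_0$ is invariant, since the new magnitudes are at most $\max(\rho a,ca^\beta)\le2r_0$. There, the factor in (6) is at least $\rho+\beta2^{\beta-1}c_-/c_+$. For small $\eta$, this exceeds a constant larger than one. The gap cannot exceed $2r_0\le1$, so this phase lasts at most $C(1+\log^+(1/\lambda_0))$ steps. $\square$

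## D Synchronization with momentum

**Proof of Theorem 4.8.** Set $L=2$ in the matrix model, and let $D$ be the denominator of $\rho$. The pair $(\theta_t,m_t)$ is a Markov chain, and $\theta_t$ stays generic with $\|\theta_t\|_\infty\le M$. Constants may depend on $M$, $f$, $\sigma$, the dimensions and the hyperparameters, but not otherwise on the state.

For an entry $e$ of $\theta$, let $J_e(\theta)$ be the derivative of the product ($x$ or $X$) with respect to $\theta_e$. Then $\nabla_{e,t}=\langle J_e,g_t\rangle$, and $\|J_e\|$ is at least the modulus of a product of $L-1$ fixed entries. Given $\mathcal F_t$, the variable $v_{e,t}$ is Gaussian with standard deviation $(1-\beta_1)\sigma\|J_e\|>0$. Moreover,
$$\mathbb E\big[\|m_{t+l}\|\mid\mathcal F_t\big]\le\beta_2^l\|m_t\|+C_1.\tag{7}$$

*Step 1: small intervals are unlikely.* We show that there are $C$ and $\nu<1$ such that, for all $e$, all $y\in\mathbb R$ and all $0\le j\le t$,
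$$\mathbb P\big(|\theta_{e,t}-y|\le\eta D^{-j}\big)\le C(1+\|m_0\|)\,\nu^j.\tag{8}$$

By Lemma A.1, $|\theta_{e,t+l}-\rho^l\theta_{e,t}|>\eta D^{-l}$ for $l\ge1$. So each entry has modulus at most $\eta D^{-L}/2$ at no more than one of any $L$ consecutive times. At one of these times, therefore, $\|J_e\|\ge(\eta D^{-L}/2)^{L-1}$.

Prescribe the next $L$ update signs of $e$, and let $I$ be the indicator that they occur. If $\|m_t\|\le R$, then $\mathbb P(I=1\mid\mathcal F_t)\le1-\kappa_R$ for some $\kappa_R>0$. Indeed, with probability bounded below, all noise vectors $Z$ before the first time just described have norm at most one. The momentum is then still bounded at that time, and both signs have probability bounded below.

Take $R=2C_1/(1-\beta_2)$, $A=2C_1/\kappa_R$ and $V_t=A+\|m_t\|$. By (7),
$$\mathbb E[IV_{t+L}\mid\mathcal F_t]\le\begin{cases}(1-\kappa_R/2)A+\beta_2\|m_t\|,&\|m_t\|\le R,\\ A+\frac{1+\beta_2}{2}\|m_t\|,&\|m_t\|>R.\end{cases}$$
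Both expressions are at most $\nu_0V_t$ for a constant $\nu_0<1$. Iterating, a prescribed word of length $j$ that starts at time $t-j$ has conditional probability at most $\nu_0^{\lfloor j/L\rfloor}V_{t-j}/A$. Lemma A.1 and (7) now give (8).

*Step 2: nearly synchronized states are traps.* Fix a *block* of entries, together with *relations* of the form $\theta_{e'}=s\theta_e$ with $s=\pm1$, as follows.

- In the diagonal model, the block consists of the $L$ factors of one coordinate. The relations are $w_i=s_iw_1$.
- In the matrix model, the block consists of two columns $y,y'$ of $Q$ and the corresponding columns $z,z'$ of $K$. The relations are $(y',z')=s(y,z)$.

For $e$ in the block, $J_e$ depends only on the block. When all relations hold, $J_{e'}=sJ_e$ for each of them.

Let $R_1=1+5\sup\|J\|$, where $\|J\|$ is the operator norm of the full Jacobian on $\{\|\theta\|_\infty\le M\}$. Call a state *$\delta$-synchronized* if $\|m\|\le R_1$, each entry of the block is within $\delta$ of $\pm1/\alpha$, and both $\theta$ and $m$ satisfy the relations up to $\delta$. We claim that, for small $\delta$ and from any such state, the updates satisfy the relations forever with probability at least $1/2$.

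Let $E_t$ be the event that they do so before step $t$. On $E_t$, we have $|\theta_{e',t}-s\theta_{e,t}|\le\delta\rho^t$, and hence $\|J_{e'}-sJ_e\|\le C\delta\rho^t$. Fix $\bar\rho\in(\max(\rho,\beta_2),1)$ and put $\delta_t=\delta\bar\rho^t\le1$. Expanding the momentum recursion and using $\sup_l\mathbb E\|g_l\|<\infty$ gives
$$\mathbb E\big[\mathbf 1_{E_t}|v_{e',t}-sv_{e,t}|\big]\le C\delta_t .$$

A first violation at step $t$ requires $|v_{e,t}|\le|v_{e',t}-sv_{e,t}|$ for some relation. One of three events must then occur.

1. $E_t$ holds and $|v_{e',t}-sv_{e,t}|>\delta_t^{1/2}$. By Markov's inequality, this has probability at most $C\delta_t^{1/2}$.
2. All entries of the block have modulus at least $\delta_t^{1/(4L)}$, and $|v_{e,t}|\le\delta_t^{1/2}$. Then $\|J_e\|\ge\delta_t^{1/4}$, so the Gaussian density bound gives probability at most $C\delta_t^{1/4}$.
3. Some entry of the block has modulus below $\delta_t^{1/(4L)}$.

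The first two bounds, summed over $t$, tend to zero with $\delta$. For the third event, apply (8) with $j$ growing linearly in $t$. This gives a bound $C\nu_1^t$ with $\nu_1<1$, uniformly in $\delta\le1$.

It remains to show that, for each fixed $t$, the third event is impossible when $\delta$ is small. An entry started at exactly $\pm1/\alpha$ takes, after $t$ steps, one of the finitely many values
$$\pm\alpha^{-1}\Big(1-2(1-\rho)\sum_{i\in S}\rho^i\Big),\qquad S\subseteq\{0,\dots,t-1\}.$$
For nonempty $S$, the bracket is an integer polynomial in $\rho$ with leading coefficient $2$ and constant term $\pm1$. Its rational roots lie in $\{\pm1,\pm\frac12\}$. Since $\rho\in(2/3,1)$ is rational, none of these values is zero. This proves the claim, and we fix such a $\delta$.

*Step 3: the traps are reachable.* We show that, from any state with $\|m\|\le R$, the chain reaches a $\delta$-synchronized state, for some choice of signs, with probability at least $p_R>0$.

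Let $n_0=\lfloor M/\eta\rfloor+3$. Call $\theta$ *safe* if no word of length at most $n_0$ brings any entry within $c$ of zero. An unsafe $\theta$ has an entry within $c\rho^{-n_0}$ of one of finitely many fixed points. By (7) and (8), we can choose $t_0$, $R'$ and $c\le1/\alpha$ such that, with probability at least $1/2$, the state at time $t_0$ is safe and has $\|m\|\le R'$.

From there we steer the chain. Let $\|\Gamma\|\le4$, and consider any entries for which $|\langle J_e,\Gamma\rangle|$ is bounded below. If $g_t$ falls in a small ball around $\Lambda\Gamma$, with $\Lambda$ large in terms of the current bound on $m$, then $v_{e,t}$ and $m_{e,t+1}$ both have the sign of $\langle J_e,\Gamma\rangle$. We call this *forcing $\Gamma$*. It has probability bounded below and leaves $m$ bounded, so it can be repeated any bounded number of times. If the momentum already has these signs, we take $\Lambda=1$ and a ball of radius at most one, so that $\|g_t\|\le5$.

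*Diagonal model.* For coordinate $j$, repeatedly force $\Gamma=-\operatorname{sign}(x_j)\mathbf e_j$. All factors move outward and keep modulus at least $c$. They converge geometrically to $\operatorname{sign}(w_i)/\alpha$.

*Matrix model.* Call the block *opposed* if $\operatorname{sign}(y_az_b)=-\operatorname{sign}(y'_az'_b)$ for all $a,b$. While it is opposed, force
$$\Gamma=-\operatorname{sign}(y)\operatorname{sign}(z)^\top=\operatorname{sign}(y')\operatorname{sign}(z')^\top.$$
All entries of $(y,z)$ move outward and all entries of $(y',z')$ move inward.

Suppose that the block is still opposed after $n_0-1$ steps. As in Lemma 4.1(iii), all $|y'_a|<\eta$, while all $|y_a|\ge\eta(1+\rho)>\eta/\rho$. Now force, on the entries of $y$ and $y'$, the matrix $\Gamma$ with its first row negated. Then $y_1,y_2,y_1'$ keep their signs and $y_2'$ changes sign. An opposed block has $y_1y_2y_1'y_2'>0$, so the block is no longer opposed. Safety keeps all entries at least $c$ in modulus during these steps, which justifies the forcing.

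We now have indices $a,b$ with $\operatorname{sign}(y_az_b)=\operatorname{sign}(y_a'z_b')=:s_0$. Repeatedly force
$$\Gamma=-s_0(\mathbf e_a+\zeta\mathbf 1)(\mathbf e_b+\zeta\mathbf 1)^\top,\qquad\zeta=\frac{c}{2dM}.$$
The inner product $\langle\mathbf e_b+\zeta\mathbf 1,z\rangle$ has the sign of $z_b$ and modulus at least $c/2$, and likewise for the other three vectors. So $y$ receives the update $\eta\operatorname{sign}(y_a)\mathbf 1$ and $z$ receives $\eta\operatorname{sign}(z_b)\mathbf 1$, with the same formulas for $y',z'$. The entries $y_a,z_b,y'_a,z'_b$ move outward, so this situation persists. The block converges geometrically to a point with entries $\pm1/\alpha$ and $(y',z')=\operatorname{sign}(y_ay'_a)(y,z)$.

In the final phase of either model, the forced signs are constant and satisfy the relations. We may thus use $\Lambda=1$ after its first step. The defects in the relations for $\theta$ and $m$ decay geometrically, as in Step 2, and $\|m\|$ falls below $R_1$. After a bounded number of steps the state is $\delta$-synchronized.

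*Step 4: conclusion.* Let $\mathcal S$ be the event that, for some choice of signs, the updates satisfy the relations from some time on. By Steps 2 and 3, $\mathbb P(\mathcal S\mid\mathcal F_t)\ge p_R/2$ whenever $\|m_t\|\le R$. By (7) and Fatou's lemma, $\liminf_t\|m_t\|<\infty$ almost surely. Lévy's zero–one law gives $\mathbb P(\mathcal S\mid\mathcal F_t)\to\mathbf 1_{\mathcal S}$, so $\mathbb P(\mathcal S)=1$. On $\mathcal S$, the parameters satisfy the relations up to $O(\rho^t)$.

For (b), pair the first column with each of the others. This gives $Q_tK_t^\top=r\,y_tz_t^\top+O(\rho^t)$, where $y_t,z_t$ are the first columns.

For (a), we have $w_{i,t}=s_iw_{1,t}+O(\rho^t)$. By (8) and Borel–Cantelli, $|w_{1,t}|>\rho^{t/2}$ for all large $t$. Eventually, therefore,
$$\operatorname{sign}(x_t)=\operatorname{sign}(w_{1,t})^L\prod_is_i,$$
which is constant for even $L$. For odd $L$, forcing $\lfloor M/\eta\rfloor+1$ inward steps from a safe state produces a flip, by Lemma 4.1(iii). The same zero–one argument shows that a flip occurs almost surely after any given time. $\square$
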